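\documentclass{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm,enumitem}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\vv}{{\boldsymbol v}}
\newcommand{\mean}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\diag}{diag}

\begin{document}

\title{A short proof of the alternating sign relationship\\
for flipped Toeplitz matrices with real even symbol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T_n(f)$ be the Toeplitz matrix generated by a real even integrable function $f$, and let $H_n(f)$ be obtained by reversing its rows. We give a short self-contained proof of the alternating sign relationship of Barbarino et al.\ between the eigenvalues of $H_n(f)$, those of $T_n(f)$, and the samples of $f$. One two-sided inequality shows that the eigenvalues of $T_n(f)$ on symmetric vectors, and likewise those on skew-symmetric vectors, are asymptotically distributed as $f$; the original one-sided bound on $f$ is not needed. One sorting lemma, used twice, does the rest. If $f$ is bounded and continuous a.e.\ with essential range $[\inf f,\sup f]$, the suitably ordered eigenvalues of $H_n(f)$ equal, up to a uniformly vanishing error, the samples of $f$ on any asymptotically uniform grid in $[0,\pi]$, taken with alternating signs. If $f$ also attains every value in $(\inf f,\sup f)$ and has finitely many local extremum points and discontinuities, the error is zero for some such grid. No earlier spectral distribution theorem is used, not even Szeg\H{o}'s.
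\end{abstract}

\section{Introduction}

A function $f\in L^1([-\pi,\pi])$ generates the Toeplitz matrices
\[ T_n(f)=[f_{i-j}]_{i,j=1}^n,\qquad f_k=\frac1{2\pi}\int_{-\pi}^\pi f(x){\rm e}^{-{\rm i}kx}\,{\rm d}x, \]
and the flipped Toeplitz matrices $H_n(f)=Y_nT_n(f)$, where $Y_n$ is the permutation matrix that reverses the order of the coordinates. Flipping turns every real Toeplitz matrix into a symmetric one. Pestana and Wathen \cite{PW} used this to solve Toeplitz systems by MINRES, whose convergence can then be estimated from the spectrum of $H_n(f)$.

The limiting distribution of this spectrum was found by Ferrari et al.\ \cite{Ferrari}, using approximating classes of sequences, and by Mazza and Pestana \cite{MP}, using block generalized locally Toeplitz sequences. For real even $f$, Barbarino, Ekstr\"om, Garoni, Meadon, Serra-Capizzano and Vassalos \cite[Theorems~3.1--3.3]{flipped} refined it to the alternating sign relationship
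\begin{equation}\label{asr}
\lambda_i(H_n(f))=(-1)^{i+1}\lambda_i(T_n(f))=(-1)^{i+1}f(x_{i,n})+\varepsilon_{i,n},\qquad i=1,\ldots,n,
\end{equation}
where the eigenvalues are suitably ordered and the grid $\{x_{i,n}\}$ is asymptotically uniform in $[0,\pi]$. Their result has three parts, with increasingly strong hypotheses: the eigenvalues of $T_n(f)$ with odd index, and those with even index, are distributed as $f$; the errors $\varepsilon_{i,n}$ tend to zero uniformly; and the errors vanish for a suitable grid. Each part is deduced there from a substantial earlier theorem. The first rests on the distribution theorem of \cite{Ferrari,MP}, the second on \cite[Corollary~2.1]{sdau}, which is proved through monotone rearrangements, and the third on the exact sampling theorem \cite[Theorem~2.2]{sdau}.

We prove all three parts without these theorems. Besides the spectral theorem for symmetric matrices and basic real analysis, we need only the Riemann--Lebesgue lemma and the $L^1$ convergence of Fej\'er means.
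\begin{itemize}[nolistsep,leftmargin=*]
\item For the first part (Theorem~\ref{A}), we enclose $|\lambda_i(T_n(f))-c|$ between two quadratic forms whose sums over $i$ are explicit traces. This treats every real even $f\in L^1$ at once, with no approximation of matrices and no eigenvalue perturbation theory. The assumption in \cite{flipped} that $f$ is essentially bounded on one side drops out.
\item The second part (Theorem~\ref{B}) assumes that $f$ is also bounded and continuous a.e., with essential range $[\inf f,\sup f]$. It follows by sorting the eigenvalues and the samples. A count of a few lines (Lemma~\ref{sort}) replaces the theory of rearrangements.
\item The third part (Theorem~\ref{C}) assumes in addition that $f$ attains every value in $(\inf f,\sup f)$ and has finitely many local extremum points and discontinuities; an almost-everywhere version of the last condition suffices. It follows from the same lemma, applied to preimages of the eigenvalues.
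\end{itemize}
The complementary statements \cite[Theorems~3.4--3.6]{flipped}, which include the localization results, are independent of \eqref{asr} and are not treated here.

Several ingredients have precedents. The splitting into symmetric and skew-symmetric eigenvectors is classical; see Cantoni and Butler \cite{CB}. The separate distribution of the two halves of the spectrum was studied by Trench \cite{Trench99}. Convex test functions are a familiar route to Szeg\H{o}-type theorems \cite{Berezin,CM}, and the upper bound in \eqref{key} below is the usual Jensen inequality of that approach. The statement of Lemma~\ref{sort} is known: it follows from the quantile theorem of Bogoya, B\"ottcher and Maximenko \cite[Theorem~1.2]{BBM}; see also \cite{BBGM,Trench12,ZW}. The idea of moving each grid point to a nearest preimage of an eigenvalue comes, as we recall it, from \cite{sdau}. Our contribution is the brief proof of Theorem~\ref{A} and the reduction of both sampling theorems to Lemmas~\ref{dom} and~\ref{sort}, which we prove directly.

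Section~\ref{prel} sets up the tools, and Section~\ref{main} proves the three theorems. Section~\ref{ex} gives two examples outside the original hypotheses, and Section~\ref{conc} concludes.

\section{Preliminaries}\label{prel}

\subsection{Notation and terminology}

We write $\mean g$ for the mean value of an integrable function $g$ over its domain, which is $[-\pi,\pi]$ or $[0,\pi]$. The essential range $\mathcal{ER}(g)$ of a real measurable $g$ consists of the $t\in\mathbb R$ such that $g^{-1}(U)$ has positive Lebesgue measure for every open interval $U\ni t$. Restricting an even function to $[0,\pi]$ changes neither its mean nor its essential range. Local extrema are understood in the weak sense, so every point is a local extremum point of a constant function.

Let $\theta_{i,n}=i\pi/(n+1)$. Points $x_{1,n},\ldots,x_{n,n}\in[0,\pi]$, given for every $n$, form an asymptotically uniform (a.u.)\ grid if $\max_i|x_{i,n}-\theta_{i,n}|\to0$. All limits are taken as $n\to\infty$.

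The sets of odd and even indices in $\{1,\ldots,n\}$ are denoted by $J_n^+$ and $J_n^-$. The symbol $J_n$ stands for either of them, with the same choice for all $n$, and $d_n=n/2+O(1)$ is its cardinality. For $x\in(0,\pi]$ and $n\ge2$, let $i_n(x)$ be the $\lceil d_nx/\pi\rceil$th smallest element of $J_n$. Since $i_n(x)=nx/\pi+O(1)$, we have
\begin{equation}\label{node}
\theta_{i_n(x),n}\to x.
\end{equation}

\subsection{Asymptotic distributions}

\begin{definition}[\textbf{asymptotic distribution}]
Let $a_{i,n}$, $i\in J_n$, be real numbers and let $\varphi$ be a real measurable function on $[0,\pi]$ or $[-\pi,\pi]$. We write $\{a_{i,n}\}_{i\in J_n}\sim\varphi$ if
\begin{equation}\label{distr}
\frac1{d_n}\sum_{i\in J_n}F(a_{i,n})\to\mean{F(\varphi)}
\end{equation}
for every $F$ in the space $C_c(\mathbb R)$ of continuous functions with compact support.
\end{definition}

\begin{lemma}\label{dom}
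If $a_{i_n(x),n}\to\varphi(x)$ for a.e.\ $x$, where $\varphi:[0,\pi]\to\mathbb R$, then $\{a_{i,n}\}_{i\in J_n}\sim\varphi$.
\end{lemma}
\begin{proof}
The function $i_n$ takes each value in $J_n$ on an interval of length $\pi/d_n$. So the left-hand side of \eqref{distr} equals $\frac1\pi\int_0^\pi F(a_{i_n(x),n})\,{\rm d}x$, and dominated convergence applies.
\end{proof}

\begin{lemma}[\textbf{sorting}]\label{sort}
Suppose that $\{a_{i,n}\}_{i\in J_n}\sim\varphi$ and $\{b_{i,n}\}_{i\in J_n}\sim\varphi$, and that $\mathcal{ER}(\varphi)$ is a compact interval $[m,M]$ containing all the $a_{i,n}$ and $b_{i,n}$. Then there are permutations $\tau_n$ of $J_n$ such that $\max_{i\in J_n}|a_{\tau_n(i),n}-b_{i,n}|\to0$.
\end{lemma}
\begin{proof}
Let $\tau_n$ pair the $k$th smallest $a_{i,n}$ with the $k$th smallest $b_{i,n}$, for every $k$. If the claim fails, then along a subsequence there are ranks $k_n$ at which the two paired numbers converge to different limits in $[m,M]$. By symmetry, assume that the first limit is the smaller, and fix $\alpha<\beta$ strictly between the two limits. Take $F\in C_c(\mathbb R)$, $0\le F\le1$, equal to $1$ on $[m,\alpha]$, affine on $[\alpha,\beta]$, and equal to $0$ on $[\beta,M]$. For large $n$ in the subsequence, at least $k_n$ of the $a_{i,n}$ lie below $\alpha$ and fewer than $k_n$ of the $b_{i,n}$ lie below $\beta$. Hence
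\[ \sum_{i\in J_n}F(b_{i,n})\le k_n\le\sum_{i\in J_n}F(a_{i,n})^2. \]
Dividing by $d_n$ and taking limits gives $\mean{F(\varphi)}\le\mean{F(\varphi)^2}$. This is impossible: $F(\varphi)\ge F(\varphi)^2$ everywhere, with strict inequality on $\varphi^{-1}((\alpha,\beta))$, a set of positive measure.
\end{proof}

\subsection{Toeplitz matrices}

We quote two textbook facts on Fourier series, the Riemann--Lebesgue lemma and Fej\'er's theorem in $L^1$; see \cite[Section~I.2]{Katznelson}.

\begin{theorem}\label{fourier}
Let $g\in L^1([-\pi,\pi])$ and $(\sigma_ng)(x)=\sum_{|k|<n}(1-|k|/n)\,g_k{\rm e}^{{\rm i}kx}$. Then $g_k\to0$ as $|k|\to\infty$, and $\mean{|g-\sigma_ng|}\to0$.
\end{theorem}

For $g,s\in L^1([-\pi,\pi])$, adding up diagonal entries gives
\begin{align}
\tr T_n(g)&=n\mean g,\label{tr1}\\
\tr\bigl(T_n(s)T_n(g)\bigr)&=\sum_{|k|<n}(n-|k|)\,s_{-k}g_k=n\mean{s\,\sigma_ng},\label{tr2}\\
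\tr\bigl(Y_nT_n(g)\bigr)&=\sum_{j=1}^ng_{n+1-2j}=o(n),\label{tr3}
\end{align}
where the last estimate holds because $g_k\to0$. For a unit vector $\vv=[v_k]_{k=1}^n\in\mathbb R^n$, the definition of $g_k$ gives
\begin{equation}\label{form}
\vv^TT_n(g)\vv=\mean{g\,p_{\vv}},\qquad p_{\vv}(x)=\Bigl|\sum_{k=1}^nv_k{\rm e}^{{\rm i}kx}\Bigr|^2.
\end{equation}
The weight $p_{\vv}$ has mean $1$ and is positive outside a finite set. Thus $\vv^TT_n(g)\vv$ is a weighted average of $g$.

\subsection{Flipped Toeplitz matrices}\label{flip}

Let $f\in L^1([-\pi,\pi])$ be real and even. Then $f_k=f_{-k}\in\mathbb R$, so $T_n(f)$ is real symmetric and $Y_nT_n(f)Y_n=[f_{j-i}]_{i,j=1}^n=T_n(f)$. Therefore $T_n(f)$ preserves the space of symmetric vectors ($Y_n\vv=\vv$) and the space of skew-symmetric vectors ($Y_n\vv=-\vv$). These spaces are orthogonal and have dimensions $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Diagonalizing $T_n(f)$ on each of them produces a basis of the following kind.

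\begin{definition}[\textbf{alternating eigenbasis}]
An alternating eigenbasis of $T_n(f)$, with eigenvalues $\lambda_{1,n},\ldots,\lambda_{n,n}$, is an orthonormal basis $\vv_1,\ldots,\vv_n$ of $\mathbb R^n$ such that $Y_n\vv_i=(-1)^{i+1}\vv_i$ and $T_n(f)\vv_i=\lambda_{i,n}\vv_i$ for all $i$.
\end{definition}

If $V_n$ is the real orthogonal matrix whose columns form such a basis, then
\begin{equation}\label{dec}
Y_n=V_n\Delta_nV_n^T,\qquad T_n(f)=V_nD_nV_n^T,\qquad H_n(f)=V_n\Delta_nD_nV_n^T,
\end{equation}
with $\Delta_n=\diag_i(-1)^{i+1}$ and $D_n=\diag_i\lambda_{i,n}$. In the ordering given by the basis, we thus have
\begin{equation}\label{signs}
\lambda_i(T_n(f))=\lambda_{i,n},\qquad\lambda_i(H_n(f))=(-1)^{i+1}\lambda_{i,n},\qquad i=1,\ldots,n.
\end{equation}
Identities \eqref{dec}--\eqref{signs} are the algebraic assertions common to \cite[Theorems~3.1--3.3]{flipped}, and they hold for every alternating eigenbasis. Permuting the indices within $J_n^+$ and within $J_n^-$ turns one alternating eigenbasis into another.

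\section{Main results: the alternating sign relationship}\label{main}

We begin with \cite[Theorem~3.1]{flipped}, stated without its boundedness assumption.

\begin{theorem}\label{A}
Let $f\in L^1([-\pi,\pi])$ be real and even, and choose any alternating eigenbasis of $T_n(f)$ for each $n$. Then \eqref{dec}--\eqref{signs} hold and $\{\lambda_{i,n}\}_{i\in J_n^\pm}\sim f$ for both signs. Equivalently,
\[ \{\lambda_i(H_n(f))\}_{i\in J_n^+}\sim f,\qquad\{\lambda_i(H_n(f))\}_{i\in J_n^-}\sim-f. \]
\end{theorem}
\begin{proof}
Fix $c\in\mathbb R$ and put $g=f-c$ and $s=\sign g$. We have $T_n(g)\vv_i=(\lambda_{i,n}-c)\vv_i$, so $\lambda_{i,n}-c=\mean{g\,p_{\vv_i}}$ by \eqref{form}. Since $|\mean{s\,p_{\vv_i}}|\le1$, it follows that
\begin{equation}\label{key}
\vv_i^TT_n(s)T_n(g)\vv_i=(\lambda_{i,n}-c)\mean{s\,p_{\vv_i}}\ \le\ |\lambda_{i,n}-c|\ \le\ \mean{|g|\,p_{\vv_i}}=\vv_i^TT_n(|g|)\vv_i.
\end{equation}
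Let $\delta_i\ge0$ be the gap in the second inequality. Summed over all $i$, the two ends of \eqref{key} become traces. By \eqref{tr1}, \eqref{tr2} and Theorem~\ref{fourier},
\[ \sum_{i=1}^n\delta_i\le\tr T_n(|g|)-\tr\bigl(T_n(s)T_n(g)\bigr)=n\mean{s\,(g-\sigma_ng)}=o(n). \]
As the gaps are nonnegative, their sum over $J_n^\pm$ is $o(n)$ too. Now $\frac12(I_n\pm Y_n)=\sum_{i\in J_n^\pm}\vv_i\vv_i^T$, so \eqref{tr1} and \eqref{tr3} yield
\[ \sum_{i\in J_n^\pm}|\lambda_{i,n}-c|=\frac12\tr\bigl((I_n\pm Y_n)T_n(|g|)\bigr)+o(n)=\frac n2\mean{|f-c|}+o(n). \]
This is the required limit \eqref{distr} for $F(t)=|t-c|$. By linearity, \eqref{distr} holds for all linear combinations of the hat functions
\[ |t-c-h|-2|t-c|+|t-c+h|=2\max(h-|t-c|,0),\qquad c\in\mathbb R,\quad h>0. \]
Every $F\in C_c(\mathbb R)$ is a uniform limit of such combinations, namely its piecewise linear interpolants on $h\mathbb Z$ as $h\to0$. Both sides of \eqref{distr} are averages of values of $F$, so \eqref{distr} passes to uniform limits.
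\end{proof}

The next statement is \cite[Theorem~3.2]{flipped}.

\begin{theorem}\label{B}
Let $f:[-\pi,\pi]\to\mathbb R$ be an even bounded function, continuous a.e., and suppose that $\mathcal{ER}(f)=[m,M]$, where $m=\inf f$ and $M=\sup f$. Given any a.u.\ grid $\{x_{i,n}\}$ in $[0,\pi]$, one can choose alternating eigenbases of the matrices $T_n(f)$ so that, in addition to \eqref{dec}--\eqref{signs},
\begin{equation}\label{unif}
\max_{i=1,\ldots,n}|\lambda_{i,n}-f(x_{i,n})|\to0.
\end{equation}
\end{theorem}
\begin{proof}
Start with any alternating eigenbases. Theorem~\ref{A} gives $\{\lambda_{i,n}\}_{i\in J_n}\sim f$. By \eqref{node} we have $x_{i_n(x),n}\to x$, so $f(x_{i_n(x),n})\to f(x)$ a.e., and Lemma~\ref{dom} gives $\{f(x_{i,n})\}_{i\in J_n}\sim f$. The samples lie in $[m,M]$, and so do the eigenvalues $\lambda_{i,n}=\mean{f\,p_{\vv_i}}$. Apply Lemma~\ref{sort} on $J_n^+$ and on $J_n^-$, and reorder each basis by the two resulting permutations.
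\end{proof}

Call $x\in(0,\pi)$ a \emph{regular point} of $f$ if $f$ is continuous on a neighborhood of $x$ and has no local extremum at $x$. If $f$ has finitely many discontinuities and local extremum points, then it is continuous a.e.\ and all but finitely many points are regular. Hence the following theorem contains \cite[Theorem~3.3]{flipped}.

\begin{theorem}\label{C}
Let $f$ satisfy the hypotheses of Theorem~\ref{B}. Suppose also that $(m,M)\subseteq f([0,\pi])$ and that a.e.\ point of $(0,\pi)$ is regular. Then one can choose an a.u.\ grid $\{x_{i,n}\}$ in $[0,\pi]$ and alternating eigenbases of the matrices $T_n(f)$ so that, in addition to \eqref{dec}--\eqref{signs},
\[ \lambda_{i,n}=f(x_{i,n})\qquad\mbox{for all $n$ and all $i=1,\ldots,n$.} \]
\end{theorem}
\begin{proof}
Take the bases that Theorem~\ref{B} provides for the uniform grid $\{\theta_{i,n}\}$. Since $f$ has a regular point, $m<M$; since $\mathcal{ER}(f)=[m,M]$, $f$ is not a.e.\ constant. As $p_{\vv_i}>0$ a.e., we get $m<\lambda_{i,n}=\mean{f\,p_{\vv_i}}<M$. So each level set $L_{i,n}=\{y\in[0,\pi]:f(y)=\lambda_{i,n}\}$ is nonempty, and we can pick $y_{i,n}\in L_{i,n}$ with
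\begin{equation}\label{near}
|y_{i,n}-\theta_{i,n}|\le\dist(\theta_{i,n},L_{i,n})+1/n.
\end{equation}

Let $x$ be regular and write $i=i_n(x)$. By \eqref{node} and \eqref{unif}, $\theta_{i,n}\to x$ and $\lambda_{i,n}\to f(x)$. On every small open interval $U\ni x$, the function $f$ is continuous and takes values on both sides of $f(x)$. By the intermediate value theorem, $L_{i,n}$ meets $U$ for all large $n$. Thus $\dist(x,L_{i,n})\to0$, and \eqref{near} gives $y_{i,n}\to x$.

By Lemma~\ref{dom}, both $\{y_{i,n}\}_{i\in J_n}$ and $\{\theta_{i,n}\}_{i\in J_n}$ are therefore distributed as the identity function on $[0,\pi]$, whose essential range is $[0,\pi]$. Lemma~\ref{sort}, applied on $J_n^+$ and on $J_n^-$, yields parity-preserving permutations $\tau_n$ of $\{1,\ldots,n\}$ such that $\max_i|y_{\tau_n(i),n}-\theta_{i,n}|\to0$. The grid $x_{i,n}=y_{\tau_n(i),n}$ and the bases $\vv_{\tau_n(1)},\ldots,\vv_{\tau_n(n)}$ have the required properties.
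\end{proof}

\section{Examples}\label{ex}

The hypotheses of Theorems~\ref{A} and~\ref{C} are strictly weaker than those of their counterparts in \cite{flipped}.

\begin{example}
The function $f(x)=\log\tan(|x|/2)$ is real, even and integrable, so Theorem~\ref{A} applies. It tends to $-\infty$ at $0$ and to $+\infty$ at $\pm\pi$, which \cite[Theorem~3.1]{flipped} excludes.
\end{example}

\begin{example}
Let $f(x)=x\sin(1/x)$, with $f(0)=0$. This function is even and continuous, so $\mathcal{ER}(f)=f([0,\pi])=[m,M]$. It has a local extremum between any two consecutive positive zeros, hence infinitely many, which \cite[Theorem~3.3]{flipped} excludes. However, $f$ is analytic and nonconstant on $(0,\pi)$, so only countably many points fail to be regular, and Theorem~\ref{C} applies. The condition on regular points cannot be omitted altogether, as \cite[Example~4.1]{flipped} shows.
\end{example}

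\section{Conclusions}\label{conc}

For real even symbols, and under the hypotheses of \cite{flipped} or weaker ones, the three parts of the alternating sign relationship follow from inequality \eqref{key} and two short lemmas on arrays of real numbers. The proof also shows why the two halves of the spectrum share one distribution. The gaps in \eqref{key} are nonnegative, so their smallness on the whole spectrum carries over to each half. What then distinguishes the halves is a single anti-diagonal sum, which is negligible by the Riemann--Lebesgue lemma.

\begin{thebibliography}{99}
\footnotesize

\bibitem{sdau}
{\sc Barbarino G., Ekstr\"om S.-E., Garoni C., Meadon D., Serra-Capizzano S., Vassalos P.}
{\em From asymptotic distribution and vague convergence to uniform convergence, with numerical applications.}
arXiv:2309.03662 (2023).

\bibitem{flipped}
{\sc Barbarino G., Ekstr\"om S.-E., Garoni C., Meadon D., Serra-Capizzano S., Vassalos P.}
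{\em Spectral properties of flipped Toeplitz matrices.}
arXiv:2312.06170 (2023).

\bibitem{Berezin}
{\sc Berezin F. A.}
{\em Covariant and contravariant symbols of operators.}
Math. USSR Izv. 6 (1972) 1117--1151.

\bibitem{BBGM}
{\sc Bogoya J. M., B\"ottcher A., Grudsky S. M., Maximenko E. A.}
{\em Maximum norm versions of the Szeg\H{o} and Avram--Parter theorems for Toeplitz matrices.}
J. Approx. Theory 196 (2015) 79--100.

\bibitem{BBM}
{\sc Bogoya J. M., B\"ottcher A., Maximenko E. A.}
{\em From convergence in distribution to uniform convergence.}
arXiv:1509.01836 (2015).

\bibitem{CM}
{\sc Camper T., Mitkovski M.}
{\em A semi-classical Szeg\H{o}-type limit theorem for Toeplitz operators.}
arXiv:2411.19298 (2024).

\bibitem{CB}
{\sc Cantoni A., Butler P.}
{\em Eigenvalues and eigenvectors of symmetric centrosymmetric matrices.}
Linear Algebra Appl. 13 (1976) 275--288.

\bibitem{Ferrari}
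{\sc Ferrari P., Furci I., Hon S., Mursaleen M. A., Serra-Capizzano S.}
{\em The eigenvalue distribution of special $2$-by-$2$ block matrix-sequences with applications to the case of symmetrized Toeplitz structures.}
SIAM J. Matrix Anal. Appl. 40 (2019) 1066--1086.

\bibitem{Katznelson}
{\sc Katznelson Y.}
{\em An Introduction to Harmonic Analysis.}
Third Edition, Cambridge University Press, Cambridge (2004).

\bibitem{MP}
{\sc Mazza M., Pestana J.}
{\em Spectral properties of flipped Toeplitz matrices and related preconditioning.}
BIT Numer. Math. 59 (2019) 463--482.

\bibitem{PW}
{\sc Pestana J., Wathen A. J.}
{\em A preconditioned MINRES method for nonsymmetric Toeplitz matrices.}
SIAM J. Matrix Anal. Appl. 36 (2015) 273--288.

\bibitem{Trench99}
{\sc Trench W. F.}
{\em Asymptotic distribution of the even and odd spectra of real symmetric Toeplitz matrices.}
Linear Algebra Appl. 302--303 (1999) 155--162.

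\bibitem{Trench12}
{\sc Trench W. F.}
{\em An elementary view of Weyl's theory of equal distribution.}
Amer. Math. Monthly 119 (2012) 852--861.

\bibitem{ZW}
{\sc Zhu Z., Wakin M. B.}
{\em On the asymptotic equivalence of circulant and Toeplitz matrices.}
arXiv:1608.04820 (2016).

\end{thebibliography}
\end{document}
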